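# Factor Recovery from Dynamic Graphs: The Effective Period of a Tensor Factorization, with Cold-Start and Statistical Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor completion with a dynamic graph writes the data as a t-product $\mathcal W*\mathcal H^\top$ and asks the user features $\mathcal W$ to be smooth on the graph of each period. The factors of a t-product can be mixed arbitrarily across time without changing the data, so it is unclear whether these features are well defined. We settle this for every dynamic graph and every rank $r$, for generic features in the smooth subspaces of the graph. A single divisor $p^*$ of the horizon $T$, the *effective period*, governs the answer. The features are identifiable exactly when $p^*=T$. The graph constrains the tensor only through its folding modulo $p^*$. A user with no observed entries can be completed exactly when that user has an interpolation rule of period $p^*$. For example, if $r<T$, then $r$ users changing community once can determine all features at all times, whereas $r-1$ such users never can. We also give a spectral algorithm that tolerates completion error and approximate smoothness. For well-conditioned Gaussian features on rapidly changing graphs, its error is optimal up to a logarithm.

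## 1. Introduction

Low-tubal-rank completion represents a user × item × time tensor as $\mathcal X=\mathcal W*\mathcal H^\top$, where $*$ is convolution along time (Kilmer and Martin 2011). Wang et al. (2023) added dynamic side information to this model. They interpret the $t$-th frontal slice of $\mathcal W$ as the user features in period $t$, and they penalize its roughness on the graph of that period. Their error bound concerns the product $\mathcal X$.

This interpretation meets an obstacle. For every invertible $r\times r\times T$ tensor $\mathcal U$, the pair $(\mathcal W*\mathcal U,\ \mathcal H*\mathcal U^{-\top})$ has the same product. Such a $\mathcal U$ can delay the features or blend all periods together. A static graph cannot detect this, because a blend of smooth signals is smooth. A dynamic graph may detect it.

The issue also affects prediction. Suppose a new user has no ratings but has known friends in each period. Copying the current friends' features gives a prediction that may depend on which $\mathcal U$ the solver happened to select.

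We therefore ask three questions:

- How much must a graph change to determine the features?
- Which users without observations can be completed?
- Can the features be recovered efficiently from an inexact tensor?

Our contributions are the following.

1) We define the effective period of a dynamic graph by a formula in the dimensions of its smooth subspaces. It gives the exact dimension and time support of the remaining ambiguity (Theorem 1).

2) We give a necessary and sufficient condition for completing a cold-start user (Theorem 2). One consequence is that movement among unrelated users can make an unpredictable user predictable.

3) For dynamic graphs on both users and items, we give necessary and sufficient conditions that differ by at most a factor of two (Theorem 3).

4) We prove an error bound for a spectral algorithm, and a lower bound for all estimators (Theorems 4 and 5).

Section 2 fixes notation, and Section 3 defines the effective period. Section 4 describes the algorithm and Section 5 states the guarantees. Section 6 works out examples and Section 7 concludes. All proofs are in the supplementary material that follows.

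### 1.1. Relevant Literature

#### 1.1.1. Completion with side information

Static graph regularization was developed for matrices by Kalofolias et al. (2014) and Rao et al. (2015), and for CP tensors by Guan et al. (2020). Yang and Ma (2026) and Li and Ng (2026) give recent guarantees for fixed side subspaces. Zhang and Aeron (2017) prove exact low-tubal-rank completion without side information. To our knowledge, neither these works nor Wang et al. (2023) address identifiability of the factors of a t-product.

#### 1.1.2. Identifiability of convolutional factorizations

For $r=1$, our question is an instance of blind gain and phase calibration. Li et al. (2015b) found the optimal identifiability condition for a *generic* subspace, and Kech and Krahmer (2016) treated blind deconvolution in generic subspaces. Li et al. (2015a) used aperiodicity of a support in a sufficient condition. Ling and Strohmer (2018) analyzed spectral and least-squares methods for scalar gains. The idea that nonstationarity can undo a convolutive mixture appears in Parra and Spence (2000).

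#### 1.1.3. Tools

Lovász (1977) computed the span of a family of subspaces cut by a generic hyperplane. Raz and Wigderson (2019) give a full proof and an extension to higher codimension. Their formula can express the dimension in Theorem 1 as an optimum over all partitions of the frequencies. We give a direct argument that needs only the divisors of $T$ and also locates the ambiguity in time. Its reduction to a stabilizing subgroup is in the spirit of Kneser (1953). Lemma 2 uses the familiar iteration of a matrix Khintchine inequality (Haagerup and Pisier 1993).

Our setting differs from the calibration literature in two respects. The unknown filter is matrix-valued, and the subspaces are prescribed by the graph and need not be generic. We also describe what remains recoverable when identifiability fails.

## 2. Notations and Preliminaries

### 2.1. Notations

There are $n$ users, $n'$ items and $T\ge2$ periods, indexed by $\mathbb Z_T$. The $t$-th frontal slice of $\mathcal A$ is $\mathcal A^{(t)}$. Its discrete Fourier transform (DFT) along time has slices $\widehat{\mathcal A}^{(\omega)}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and set $\|\mathcal A\|=\max_\omega\|\widehat{\mathcal A}^{(\omega)}\|$. For subspaces of equal dimension, $\sin\Theta$ is the sine of the largest principal angle. "Almost every" refers to Lebesgue measure on the stated vector space.

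### 2.2. The Tensor Product

The t-product and transpose are
$$(\mathcal A*\mathcal B)^{(t)}=\sum_\tau\mathcal A^{(t-\tau)}\mathcal B^{(\tau)},\qquad(\mathcal A^\top)^{(t)}=(\mathcal A^{(-t)})^\top .$$
Equivalently, tensors are matrices over the ring $R=\mathbb R[z]/(z^T-1)$, where $z$ is the delay by one period. A tensor has *full column rank* if all its Fourier slices do.

For $p\mid T$, let $R_p$ be the subring spanned by the powers of $z^p$. Then $\dim R_p=T/p$, $R_1=R$, $R_T=\mathbb R$, and $R_p\cap R_q=R_{\operatorname{lcm}(p,q)}$.

For $\mathcal W\in R^{n\times r}$ with columns $w_1,\dots,w_r$, let $\mathbf W$ be the $nT\times rT$ matrix with columns $z^\tau w_j$. Thus $\mathbf Wu=\mathcal W*u$ for $u\in R^r$.

### 2.3. Problem Formulation

Let $\mathcal X=\mathcal W*\mathcal H^\top$, where $\mathcal W\in R^{n\times r}$ and $\mathcal H\in R^{n'\times r}$ have full column rank. Comparing Fourier slices shows that the factorizations of $\mathcal X$ with $r$ columns are exactly
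$$(\mathcal W*\mathcal U,\ \mathcal H*\mathcal U^{-\top}),\qquad \mathcal U\in GL_r(R).\tag{1}$$
No smoothness constraint can exclude an ordinary change of basis $\mathcal U\in GL_r(\mathbb R)$. We call the features **identifiable** if these are the only $\mathcal U$ compatible with the graph constraints.

## 3. Factorization with Dynamic Graph Information

### 3.1. Smooth Features

Let $L_t$ be the Laplacian of the graph in period $t$. This includes the windowed multigraphs of Wang et al. (2023), at any similarity scale. Their sum of squared differences over edges and periods is
$$\mathcal E(\mathcal W)=\sum_t\operatorname{tr}\big(\mathcal W^{(t)\top}L_t\mathcal W^{(t)}\big).\tag{2}$$

They also write the regularizer as an inner product with $\mathcal W*\mathcal W^\top$, which applies $L_t$ to the $t$-th *transformed* slice. The two forms agree when the transform mixes only periods with equal Laplacians. For the DFT and a non-static graph they differ, since only the second form is invariant under delays. We study (2), the form in which the graph of period $t$ acts on the features of period $t$.

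Let $V_t\subseteq\mathbb R^n$ be the space of smooth signals in period $t$. The main example is $V_t=\ker L_t$, the signals constant on each connected component, or *community*. One may instead take the span of the first few eigenvectors of $L_t$. Theorems 1–3 hold for arbitrary subspaces. Put
$$E=\{w\in R^n:\ w^{(t)}\in V_t\text{ for all }t\}.$$
We call $\mathcal W$ *smooth* if $\mathcal W\in E^r$, meaning that all its columns lie in $E$.

### 3.2. The Effective Period

For $p\mid T$, *fold* the graph modulo $p$ by setting
$$V_t^{[p]}=\sum_{t'\equiv t\ (\mathrm{mod}\ p)}V_{t'} .$$
Let $E_p$ be the space built from the $V_t^{[p]}$ in the same way as $E$. It is the smallest $R_p$-module containing $E$.

**Definition 1 (effective period).** Let
$$\Delta_p=\sum_t\big(\dim V_t^{[p]}-\dim V_t\big),\qquad \phi(p)=\frac{rT}{p}-\Delta_p .$$
The *effective period* $p^*$ at rank $r$ is the largest divisor of $T$ that maximizes $\phi$.

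The number $\Delta_p=\dim(E_p/E)$ measures how far the graph is from having period $p$. Note that $\phi(T)=r$. Computing $p^*$ requires only matrix ranks.

## 4. Recovery Algorithm

### 4.1. Spectral Recovery

The algorithm starts from any estimate $\widetilde{\mathcal X}$ of $\mathcal X$, such as the output of a completion method. It minimizes (2) over feature tensors in the estimated column space whose columns are orthonormal in $\mathbb R^{nT}$.

**Algorithm 1.** Input: $\widetilde{\mathcal X}$, the matrices $L_t$, and $r$.

1. Let $\mathcal Q\in R^{n\times r}$ be the left factor of the rank-$r$ truncated t-SVD of $\widetilde{\mathcal X}$.
2. Form $\mathbf Q^\top\mathbf L\mathbf Q$, where $\mathbf L=\operatorname{blockdiag}(L_t)$.
3. Let $u_1,\dots,u_r$ be orthonormal eigenvectors for its $r$ smallest eigenvalues.
4. Return $\check{\mathcal W}=\mathcal Q*[u_1,\dots,u_r]$.

### 4.2. Computational Complexity

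After the t-SVD, the cost is $O(n^2rT^2+nr^2T^3)$. The only optimization is one symmetric eigenproblem of order $rT$.

## 5. Theoretical Analysis

### 5.1. Filters That Preserve Smoothness

Define the linear spaces
$$K(\mathcal W)=\{u\in R^r:\ \mathcal W*u\in E\},\qquad K_q(\mathcal W)=K(\mathcal W)\cap R_q^r .$$
For smooth $\mathcal W$, the space $K_q$ is the kernel of a linear map $R_q^r\to E_q/E$. Hence
$$\dim K_q(\mathcal W)\ge\phi(q).\tag{3}$$
The next lemma shows that these counts account for all the ambiguity.

**Lemma 1.** *For almost every $\mathcal W\in E^r$, the following holds for each $q\mid T$. Let $p$ be the largest divisor of $T$ with $K_q(\mathcal W)\subseteq R_p^r$. Then $q\mid p$, and*
$$E+\mathcal W*R_p^r=E_p,\qquad \dim K_q(\mathcal W)=\phi(p).\tag{4}$$
*Among the divisors of $T$ that are multiples of $q$, this $p$ maximizes $\phi$, and every maximizer divides $p$. In particular, $p=p^*$ when $q=1$.*

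### 5.2. Main Theorem

**Theorem 1.** *Let $r\le\dim\sum_tV_t$. Almost every $\mathcal W\in E^r$ has full column rank and satisfies (a) and (b) for every $\mathcal H$ of full column rank.*

*(a) The factorizations (1) with a smooth user factor form a manifold of dimension $r\phi(p^*)$. All the corresponding $\mathcal U$ have entries in $R_{p^*}$, and no larger divisor of $T$ has this property.*

*(b) The features are identifiable if and only if $p^*=T$, that is,*
$$\Delta_p\ge r\,(T/p-1)\qquad\text{for every }p\mid T.\tag{5}$$

*(c) Almost every element of $E_{p^*}^r$ has the form $\mathcal W*\mathcal U$ with $\mathcal W\in E^r$ and $\mathcal U$ invertible. Consequently,*
$$\{\mathcal W*\mathcal H^\top:\mathcal W\in E^r\}\quad\text{and}\quad\{\mathcal W*\mathcal H^\top:\mathcal W\in E_{p^*}^r\}$$
*have the same closure, where $\mathcal H$ ranges over $R^{n'\times r}$.*

**Remark 1.** By (a), only periods congruent modulo $p^*$ can be confused with one another. By (c), the graph constrains the tensor no more than its folding does. If $p^*=1$, the dynamic graph is equivalent to the static subspace $\sum_tV_t$. If that subspace is also $\mathbb R^n$, almost every factor $\mathcal W$ can be made perfectly smooth without changing the tensor. For prime $T$ there are only two cases: the features are identifiable, or the graph acts as static side information.

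### 5.3. Cold-Start Users

Let $O$ be a set of *warm* users whose horizontal slices are known, for instance after exact completion. Nothing is observed for the other users. Let $V_t^O$ be the projection of $V_t$ onto the coordinates in $O$, and let $p_O^*$ be the effective period of these projections.

An *interpolation rule* for a user $i\notin O$ is a sequence $\beta_t\in\mathbb R^O$ such that $v_i=\beta_t^\top v_O$ for all $v\in V_t$ and all $t$. When $V_t=\ker L_t$, copying a warm member of the user's current community is such a rule.

We call user $i$ *completable* if every pair $(\mathcal W',\mathcal H')\in E^r\times R^{n'\times r}$ that reproduces the warm slices also reproduces slice $i$.

**Theorem 2.** *Let $r\le\dim\sum_tV_t^O$. For almost every $\mathcal W\in E^r$ and every $\mathcal H$ of full column rank, user $i$ is completable if and only if it has an interpolation rule satisfying $\beta_{t+p_O^*}=\beta_t$ for all $t$.*

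Theorems 1 and 2 also apply when the item features must be smooth on a static graph, since (1) preserves that constraint.

### 5.4. Dynamic Graphs on Both Modes

Now let the items have smooth spaces $V_t'$. Let $F$, $F_p$ and $\Delta'_p$ be the analogues of $E$, $E_p$ and $\Delta_p$, and require $\mathcal H\in F^r$.

**Theorem 3.** *Let $r\le\min(\dim\sum_tV_t,\ \dim\sum_tV'_t)$. The following hold for almost every $(\mathcal W,\mathcal H)\in E^r\times F^r$.*

*(a) If $\max(\Delta_p,\Delta_p')\ge r(T/p-1)$ for every $p\mid T$, the features are identifiable.*

*(b) If $\Delta_p+\Delta_p'<r(T/p-1)$ for some $p\mid T$, they are not identifiable.*

*(c) For $T=2$, the condition in (a) is also necessary.*

Different divisors in (a) may be handled by different graphs. The two graphs can therefore succeed together when each fails alone.

### 5.5. Statistical Guarantees

We now drop exact smoothness. Rescale so that $0\preceq L_t\preceq I$. Let the vectors $w_j^{(t)}\sim N(0,\Sigma_t)$ be independent, with $0\preceq\Sigma_t\preceq I$ and $r\le n$. The Gaussian prior behind a ridge penalty plus (2) is the case $\Sigma_t=(I+\lambda L_t)^{-1}$. Algorithm 1 does not need to know $\Sigma_t$.

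Define
$$d=\sum_t\operatorname{tr}\Sigma_t,\qquad c(\tau)=\sum_t\operatorname{tr}(L_t\Sigma_{t-\tau}),\qquad c_*=\min_{\tau\ne0}c(\tau).$$
Thus $c(\tau)$ is the expected roughness of a feature delayed by $\tau$ periods. Assume $c(0)<c_*$, and put
$$g=1-\frac{c(0)}{c_*},\qquad \eta=r\sum_{\tau\ne0}\frac1{c(\tau)} .$$
Let $S$ and $\check S$ be the spans in $\mathbb R^{nT}$ of the $r$ columns of $\mathcal W$ and $\check{\mathcal W}$. Recovering $S$ means recovering the features up to an ordinary change of basis.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds with probability at least $0.99$ over $\mathcal W$. For every $\mathcal H$ of full column rank and every $\widetilde{\mathcal X}$, Algorithm 1 satisfies*
$$\sin\Theta(\check S,S)\le\frac Cg\left(\sqrt\eta\,\log(nT)+\varepsilon\sqrt{\frac d{c_*}}\right),\qquad \varepsilon=\frac{\|\widetilde{\mathcal X}-\mathcal X\|}{\min_\omega\sigma_r(\widehat{\mathcal X}^{(\omega)})}.$$
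*Here $\sigma_r$ is the $r$-th singular value, and $\varepsilon=\infty$ if the denominator vanishes. If $c(0)=0$ and $\sqrt\eta\log(nT)\le1/C$, the first term can be omitted.*

**Theorem 5.** *Let $2\le r\le\min(n,n')$, $T\ge4$, and $\sigma I\preceq\Sigma_t\preceq I$ with $\sigma>0$. For every estimator that maps $\mathcal X$ to an $r$-dimensional subspace $\check S$, there is an $\mathcal H$ of full column rank such that*
$$\mathbb P\left(\sin\Theta(\check S,S)\ge\sqrt{\frac{\sigma r}{200\,n}}\right)\ge\frac15 .$$

**Remark 2.** Suppose $g$ and $\sigma$ are bounded below and $c_*$ is of order $nT$. Then $\eta$ is of order $r/n$, and Algorithm 1 with $\varepsilon=0$ is optimal up to the factor $\log(nT)$. The upper bound improves as delayed features become rougher. In this sense, stronger dynamics make the features easier to recover.

## 6. Worked Examples

### 6.1. A Single Change

Let the graph equal $G$ for $\ell$ consecutive periods and $G'$ for the others, where $0<\ell<T$. Take $V_t=\ker L_t$. Suppose both graphs have $k$ communities and their union has $k-a$. Assume $r\le k+a$.

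**Corollary 1.** *If $a\ge r(1-1/T)$, then $p^*=T$. Otherwise $p^*=1$. In particular, for $r<T$ the features are generically identifiable if and only if $a\ge r$.*

Suppose the change consists of some users switching community, while each community retains a member who stays. Draw an edge between the old and new community of each mover. Then $a$ is the size of a spanning forest of these edges. For $r<T$, it follows that $r$ moves forming a forest determine every feature in every period, and that $r-1$ moves never do. This threshold does not depend on $n$ or $\ell$.

**Corollary 2.** *Let the warm users follow the graph above. Attach a cold user to the warm user $i_0$ during the periods of $G$, and to the warm user $i_1$ during those of $G'$. Generically, the cold user is completable if and only if $a\ge r(1-1/T)$ or $i_0$ and $i_1$ are connected in $G\cup G'$.*

So if the warm graph is static, a cold user who switches community cannot be completed, although every friend of that user is fully observed. The same user becomes completable once $r$ strangers move along a forest anywhere in the network.

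For stability, take $\ell=T/2$. Let $\Sigma_t$ be the projector onto $V_t$, with values $\Pi$ and $\Pi'$, and run Algorithm 1 with $I-\Sigma_t$ in place of $L_t$. Then $c(\tau)=|\tau|\,\|\Pi-\Pi'\|_F^2$ for $|\tau|\le T/2$. Theorem 4 gives error $O(\varepsilon\sqrt{d/c_*})$ once $\|\Pi-\Pi'\|_F^2\gtrsim r\log^3(nT)$. If the $a$ nonzero principal angles between the two spaces are bounded below, this is the threshold of Corollary 1 up to logarithms.

### 6.2. Rapid Change

Let the $T$ graphs be pairwise edge-disjoint perfect matchings. Let $L_t$ be half the Laplacian, and let $\Sigma_t=(I+L_t)^{-1}=I-L_t/2$. Since $\operatorname{tr}L_t=n/2$, and $\operatorname{tr}(L_tL_{t'})=n/4$ for $t\ne t'$, we get
$$c(0)=nT/4,\qquad c(\tau)=3nT/8\quad(\tau\ne0).$$
Hence $g=1/3$, $\sigma=1/2$ and $\eta\le8r/(3n)$. For $r\ge2$ and $T\ge4$, Theorems 4 and 5 place the optimal error between constant multiples of $\sqrt{r/n}$ and $\sqrt{r/n}\,\log(nT)$.

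## 7. Conclusion

The motion of a graph can remove the ambiguity of a t-product, and the effective period measures exactly how much it removes. The same integer decides which cold-start users can be completed. Under a quantitative condition on the motion, one eigenproblem recovers the features stably.

The exact criteria assume generic features in the smooth subspaces and a correctly specified rank. We have not closed the gap in Theorem 3 for general $T$, and we have shown Theorem 4 to be nearly optimal only in the regime of Remark 2.

## Supplementary Material: Proofs

### A. Proof of Lemma 1

We complexify all spaces. For real $\mathcal W$ this changes neither the dimensions nor the inclusions in the statement. The DFT identifies $R$ with $\mathbb C^T$. Hence $R$ has finitely many unital subalgebras, one for each partition of the frequencies.

Call $\mathcal W\in E^r$ *regular* if, for every unital subalgebra $A$, the dimension of $K(\mathcal W)\cap A^r$ takes its minimum value over $E^r$. This space is the kernel of a map that depends linearly on $\mathcal W$. The regular points therefore form a nonempty Zariski-open set, which contains almost every real $\mathcal W$.

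Fix $q$. Let $A(\mathcal W)\subseteq R_q$ be the unital algebra generated by the coordinates of all vectors in $K_q(\mathcal W)$.

*Step 1: $A(\mathcal W)$ is the same for all regular $\mathcal W$.* A unital subalgebra $A\subseteq R_q$ contains $A(\mathcal W)$ if and only if
$$\dim\big(K(\mathcal W)\cap A^r\big)=\dim K_q(\mathcal W).$$
Both sides are constant on the regular set. Denote the common algebra by $A_0$.

*Step 2: $A_0=R_p$.* Define $\chi$ by $(\chi x)^{(t)}=e^{2\pi it/T}x^{(t)}$. It respects products, preserves $E$ and $R_q$, and permutes the subalgebras. Also $K(\chi\mathcal W)=\chi K(\mathcal W)$. So $\chi$ preserves regularity, and Step 1 gives $\chi A_0=A_0$.

The eigenvalues of $\chi$ on $R$ are distinct, with eigenvectors $z^t$. Therefore $A_0$ is spanned by powers of $z$. Their exponents are closed under addition and so form a subgroup of $\mathbb Z_T$. By minimality of $A_0$, it equals $R_p$ for the $p$ in the statement. In particular, $q\mid p$ and $K_q=K_p$.

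*Step 3: proof of (4).* Fix a regular $\mathcal W$, and put $N=E+\mathcal W*R_p^r\subseteq E_p$. Take $u\in K_p(\mathcal W)$ and $\mathcal Z\in E^r$.

The dimension of $K_p(\mathcal W+s\mathcal Z)$ is constant for small $s$. Hence there is a differentiable curve $u(s)\in R_p^r$ with $u(0)=u$ and $(\mathcal W+s\mathcal Z)*u(s)\in E$. Differentiating at zero gives
$$\mathcal Z*u+\mathcal W*u'(0)\in E,$$
so $\mathcal Z*u\in N$.

Taking $\mathcal Z$ with a single nonzero column shows that $u_jE\subseteq N$ for each coordinate $u_j$ of $u$. Since $\mathcal W*R_p^r$ is an $R_p$-module, it follows that $u_jN\subseteq N$.

Thus $\{x\in R_p:xN\subseteq N\}$ is a unital algebra containing the generators of $A_0=R_p$. So $N$ is an $R_p$-module containing $E$, and $N=E_p$. The map $R_p^r\to E_p/E$ is therefore onto, and its kernel $K_p=K_q$ has dimension $\phi(p)$.

*Step 4: maximality.* If $q\mid p'\mid T$, then (3) gives
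$$\phi(p')\le\dim K_{p'}\le\dim K_q=\phi(p).$$
Equality forces $K_q=K_{p'}\subseteq R_{p'}^r$. Then $K_q\subseteq R^r_{\operatorname{lcm}(p,p')}$, so $p'\mid p$. ∎

### B. Proof of Theorem 1

For each $\omega$, the map $w\mapsto\widehat w^{(\omega)}$ sends the complexification of $E$ onto that of $\sum_tV_t$. Hence almost every $\mathcal W\in E^r$ has full column rank.

(a) The admissible $\mathcal U$ in (1) are the invertible elements of $K(\mathcal W)^r$. They form an open subset of this space containing the identity $\mathcal I$. Lemma 1 with $q=1$ gives the dimension and the support. For each $u\in K(\mathcal W)$, the tensor $\mathcal I+s\,ue_1^\top$ is admissible for small $s$. So no larger divisor works.

(b) By (a), identifiability is equivalent to $p^*=T$. This means $\phi(p)\le\phi(T)=r$ for all $p\mid T$, which is (5).

(c) Put $p=p^*$. Over $\mathbb C$, consider the map
$$E^r\times GL_r(R_p)\to E_p^r,\qquad(\mathcal W,\mathcal U)\mapsto\mathcal W*\mathcal U .$$
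Its differential at $(\mathcal W,\mathcal I)$ is $(\mathcal Z,\mathcal A)\mapsto\mathcal Z+\mathcal W*\mathcal A$. By (4), this is onto for regular $\mathcal W$. The map is therefore dominant, and its image contains a nonempty Zariski-open set.

Let $\mathcal W'$ be a real point of that set. The linear space $\{\mathcal U\in R_p^{r\times r}:\mathcal W'*\mathcal U\in E^r\}$ is defined by real equations and contains a complex invertible element. The polynomial $\prod_\omega\det\widehat{\mathcal U}^{(\omega)}$ therefore cannot vanish on all its real points. So $\mathcal W'*\mathcal U\in E^r$ for some real invertible $\mathcal U$.

The statement about closures follows by absorbing $\mathcal U$ into $\mathcal H$ and using $E\subseteq E_p$. ∎

### C. Proof of Theorem 2

Let $E^O$ and $\bar E$ be the projections of $E$ onto the users in $O$ and in $O\cup\{i\}$. Let $\mathcal W_O$ and $\bar{\mathcal W}$ be the corresponding parts of $\mathcal W$, and let $\mathcal W_i$ be its $i$-th row. These projections are linear and onto. So for almost every $\mathcal W$, Lemma 1 and Theorem 1 apply to both $\mathcal W_O$ and $\bar{\mathcal W}$. Put $p=p_O^*$.

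*Sufficiency.* A rule of period $p$ defines a map $B:R^O\to R$ by $(Bw)^{(t)}=\beta_t^\top w^{(t)}$. It commutes with $z^p$, so it is $R_p$-linear.

Suppose $(\mathcal W',\mathcal H')$ reproduces the warm slices. By Theorem 1, $\mathcal W'_O=\mathcal W_O*\mathcal U$ and $\mathcal H'=\mathcal H*\mathcal U^{-\top}$, where $\mathcal U$ has entries in $R_p$. Then
$$\mathcal W'_i=B(\mathcal W_O*\mathcal U)=(B\mathcal W_O)*\mathcal U=\mathcal W_i*\mathcal U .$$
Hence $\mathcal W_i'*\mathcal H'^\top=\mathcal W_i*\mathcal H^\top$.

*Necessity.* Assume that $i$ is completable. No $v\in V_t$ can have $v_O=0$ and $v_i\ne0$, since adding it to a column of $\mathcal W^{(t)}$ would change slice $i$ and no warm slice. Thus $\dim\bar E=\dim E^O$.

Take $u\in K(\mathcal W_O)$, and let $\mathcal U=\mathcal I+s\,ue_1^\top$ with $s\ne0$ small. Extend $\mathcal W_O*\mathcal U$ to some $\mathcal W'\in E^r$. The pair $(\mathcal W',\mathcal H*\mathcal U^{-\top})$ reproduces the warm slices, and hence slice $i$. Since $\mathcal H$ has full column rank, $\mathcal W_i'=\mathcal W_i*\mathcal U$. Therefore $\bar{\mathcal W}*u\in\bar E$.

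This proves $K(\mathcal W_O)\subseteq K(\bar{\mathcal W})$, and the reverse inclusion is immediate. By Lemma 1, the two systems have the same effective period $p$ and the same value of $\phi(p)$. Together with $\dim\bar E=\dim E^O$, this gives $\dim\bar E_p=\dim E_p^O$.

So deleting coordinate $i$ is injective on each folded space of the users $O\cup\{i\}$. On each such space, $v_i$ is a linear function of $v_O$. Choosing one such function for each residue class modulo $p$ gives the rule. ∎

### D. Proof of Theorem 3

(a) Let $\mathcal U$ be admissible for both graphs, and let $q$ be the largest divisor of $T$ with $\mathcal U\in R_q^{r\times r}$. Each algebra $R_p^{r\times r}$ is closed under transposition and inversion. Hence $\mathcal U^{-\top}$ has the same $q$.

The columns of $\mathcal U$ lie in $K_q(\mathcal W)$, so the divisor $p$ of Lemma 1 equals $q$. Thus $q$ is the unique maximizer of $\phi$ among its multiples. If $q<T$, then $\phi(q)>\phi(T)$, which says $\Delta_q<r(T/q-1)$.

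The same argument for $\mathcal H$ and $\mathcal U^{-\top}$ gives $\Delta_q'<r(T/q-1)$. This contradicts the hypothesis, so $q=T$.

(b) Consider the real map
$$\Psi:E^r\times F^r\times GL_r(R_p)\to E_p^r\times F_p^r,\qquad \Psi(\mathcal W,\mathcal H,\mathcal U)=(\mathcal W*\mathcal U^{-1},\mathcal H*\mathcal U^\top).$$
Replacing $\mathcal U$ by $\mathcal U_0*\mathcal U$ composes $\Psi$ with a linear automorphism of the target. So the rank of its differential does not depend on $\mathcal U$. For almost every $(\mathcal W,\mathcal H)$, that rank is maximal at $(\mathcal W,\mathcal H,\mathcal I)$, and hence locally constant.

The fiber through this point is then locally a manifold of dimension at least
$$r^2T/p-r(\Delta_p+\Delta_p')>r^2 .$$
Its points are the triples $(\mathcal W*\mathcal U,\mathcal H*\mathcal U^{-\top},\mathcal U)$ with $\mathcal U$ admissible. Those with $\mathcal U\in GL_r(\mathbb R)$ account for only $r^2$ dimensions.

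(c) Suppose $T=2$ and $\Delta_1,\Delta_1'<r$. Counting dimensions gives nonzero $x,y\in\mathbb R^r$ with $z\mathcal Wx\in E$ and $z\mathcal Hy\in F$. Put $A=sxy^\top$ with $s\neq 0$ small, and $\mathcal U=I+zA$. Then
$$\mathcal U^{-\top}=(I-zA^\top)\big(I-(A^\top)^2\big)^{-1}.$$
Both $\mathcal W*\mathcal U$ and $\mathcal H*\mathcal U^{-\top}$ are smooth, although $\mathcal U\notin GL_r(\mathbb R)$. ∎

### E. Proof of Theorem 4

We use the following bound (Tropp 2015, Theorem 4.1.1). A centered $d_1\times d_2$ matrix $Z$ with jointly Gaussian entries satisfies
$$\mathbb E\|Z\|\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\big(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\big).\tag{6}$$

**Lemma 2.** *Let $\gamma\sim N(0,I_N)$, and let $B$ have columns $A_1\gamma,\dots,A_k\gamma\in\mathbb R^m$. Suppose $\|\mathbb EB^\top B\|\le1$ and $\sum_a\|A_a\|^2\le\theta\le1$. With $l=\log(kN+k+m)$,*
$$\mathbb E\|B^\top B-\mathbb EB^\top B\|\le8l\sqrt\theta .$$

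*Proof.* Let $B'$ be an independent copy of $B$. The matrices $B_\pm=(B\pm B')/\sqrt2$ are again independent copies, and
$$B^\top B-B'^\top B'=B_+^\top B_-+B_-^\top B_+ .$$
By Jensen's inequality, the expectation in the lemma is at most $2\,\mathbb E\|B^\top B'\|$.

For $u\in\mathbb R^k$, write $A_u=\sum_bu_bA_b$. Define a $kN\times k$ Gaussian matrix $Z$ by $Zu=(A_u^\top A_a\gamma)_{a\le k}$. Averaging over $B'$ alone gives
$$\mathbb E'[B^\top B'B'^\top B]\preceq\theta B^\top B,\qquad \mathbb E'[B'^\top BB^\top B']=Z^\top Z .$$
Hence (6) yields $\mathbb E'\|B^\top B'\|\le\sqrt{2l}\,(\sqrt\theta\|B\|+\|Z\|)$.

Since $\mathbb EBB^\top\preceq\theta I$, (6) gives $\mathbb E\|B\|\le\sqrt{2l}$. For unit vectors $u$ and $x=(x_a)_{a\le k}$,
$$\mathbb E\|Zu\|^2=\sum_a\|A_u^\top A_a\|_F^2\le\theta\|A_u\|_F^2=\theta\,\mathbb E\|Bu\|^2\le\theta,$$
$$\mathbb E\|Z^\top x\|^2=\sum_b\Big\|\sum_aA_a^\top A_bx_a\Big\|^2\le\sum_b\|A_b\|^2\Big(\sum_a\|A_a\|\|x_a\|\Big)^2\le\theta^2 .$$
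So $\mathbb E\|Z\|\le\sqrt{2l\theta}$ by (6). Combining these estimates proves the lemma. ∎

*Step 1: concentration.* Put $\delta=C_0\sqrt\eta\log(nT)$, with $C_0$ a large absolute constant. We may assume $\delta\le g/10$, since otherwise the bound is trivial for $C\ge 10C_0$.

Let $\Gamma=\mathbf W^\top\mathbf L\mathbf W$ and $G=\mathbf W^\top\mathbf W$. By independence, $\mathbb E\Gamma$ is diagonal with entry $c(\tau)$ at position $(j,\tau)$, and $\mathbb EG=dI$. Let $D$ be $\mathbb E\Gamma$ with the entries $c(0)$ at lag zero replaced by $c_*$.

Apply Lemma 2 to $\mathbf L^{1/2}\mathbf WD^{-1/2}$ and to $\mathbf W/\sqrt d$. We may take $\theta=2\eta$ in both cases. In the first case, the sum of squared norms is at most $\eta+r/c_*\le2\eta$. In the second, it is at most $rT/d\le2\eta$, because $c(\tau)\le d$.

By Markov's inequality, with probability at least $0.99$,
$$\Gamma=\mathbb E\Gamma+D^{1/2}F_1D^{1/2},\qquad G=d(I+F_2),\qquad\|F_1\|,\|F_2\|\le\delta.\tag{7}$$
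We work on this event. In particular, $\mathcal W$ has full column rank.

*Step 2: the spectral gap.* Let $M$ be the range of $\mathbf W$. The compression of $\mathbf L$ to $M$ has eigenvalues $\mu_1\le\mu_2\le\cdots$, which are the generalized eigenvalues of $(\Gamma,G)$.

Apply the min–max principle to the vectors supported at lag zero, and to those vanishing at lag zero. By (7),
$$\mu_r\le\frac{1-g+\delta}{1-\delta}\,\frac{c_*}d\le(1-0.8g)\frac{c_*}d,\qquad
\mu_{r+1}\ge\frac{1-\delta}{1+\delta}\,\frac{c_*}d\ge(1-0.2g)\frac{c_*}d .$$
Therefore
$$\sqrt{\mu_{r+1}}-\sqrt{\mu_r}\ge0.3\,g\sqrt{c_*/d}.\tag{8}$$

*Step 3: exact input.* Choose $U\in\mathbb R^{rT\times r}$ with $\Gamma U=GU\Lambda$ and $U^\top GU=dI$, where $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_r)$. Then $\|U\|\le(1-\delta)^{-1/2}\le1.06$.

Let the subscript $\perp$ select the nonzero lags, and put $Y=D_\perp^{1/2}U_\perp/\sqrt{c_*}$. Substituting (7) into the rows of the eigenvalue equation at nonzero lags gives
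$$Y=D_\perp^{-1}Y\,d\Lambda-\frac{(F_1D^{1/2}U)_\perp}{\sqrt{c_*}}+\frac{D_\perp^{-1/2}(F_2U)_\perp\,d\Lambda}{\sqrt{c_*}} .$$
Taking norms,
$$\|Y\|\le(1-0.8g)\|Y\|+\delta(\|Y\|+\|U\|)+\delta\|U\| .$$
Hence $\|U_\perp\|\le\|Y\|\le4\delta/g$.

The bottom $r$-dimensional eigenspace $S_0\subseteq M$ has the orthonormal basis $\mathbf WU/\sqrt d$. The lag-zero part of this matrix has columns in $S$. The remaining part has norm at most $\sqrt{1+\delta}\,\|U_\perp\|$. Thus
$$\sin\Theta(S_0,S)\le5\delta/g .$$
If $c(0)=0$, then $\mathbf Lw_j=0$ almost surely for every $j$, so $S_0=S$ by (8).

*Step 4: inexact input.* In one Fourier slice, let $P$ project onto the top $r$ left singular vectors of the estimate. Its $(r+1)$-st singular value is at most $\|\widetilde{\mathcal X}-\mathcal X\|$. Hence
$$\|(I-P)\widehat{\mathcal X}^{(\omega)}\|\le2\|\widetilde{\mathcal X}-\mathcal X\| .$$
It follows that $\sin\Theta(\operatorname{range}\mathbf Q,M)\le2\varepsilon$. We can therefore choose an orthonormal basis $\mathbf Q_0$ of $M$ with $\|\mathbf Q-\mathbf Q_0\|\le3\varepsilon$.

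We use Wedin's (1972) theorem in this form: a perturbation of norm $e$ changes a leading right singular subspace by $O(e/\kappa)$ in $\sin\Theta$, where $\kappa$ is the singular value gap. The same bound holds for the orthogonal complements.

Apply it to $\mathbf L^{1/2}\mathbf Q_0$ and $\mathbf L^{1/2}\mathbf Q$, with the gap (8). Mapping back by $\mathbf Q_0$ and $\mathbf Q$ adds at most $3\varepsilon$. Since $c_*\le d$,
$$\sin\Theta(\check S,S_0)=O\big(\varepsilon g^{-1}\sqrt{d/c_*}\big).$$
The triangle inequality and Step 3 complete the proof. ∎

### F. Proof of Theorem 5

Let $\mathbf F$ be the matrix with columns $z^\tau w_j$ for $j\ge2$ and $\tau\ne0$. It has $m=(r-1)(T-1)$ columns, which are almost surely independent. Our assumptions give $m-r\ge rT/8$.

For $u\in\mathbb R^m$, let $\mathcal U_u$ be the invertible triangular tensor defined by
$$\mathcal W*\mathcal U_u=[\,w_1+\mathbf Fu,\ w_2,\dots,w_r\,].$$
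Fix $\mathcal H_0$ of full column rank, and take $\mathcal H=\mathcal H_0*\mathcal U_u^\top$. Then $\mathcal X$ is a function of $y=w_1+\mathbf Fu$ and $w_2,\dots,w_r$.

Draw $u\sim N(0,s^2I)$ independently of $\mathcal W$, and put $\boldsymbol\Sigma=\operatorname{blockdiag}(\Sigma_t)$. Given $(y,w_2,\dots,w_r)$, the vector $w_1$ is Gaussian with covariance
$$\mathbf F(\mathbf F^\top\boldsymbol\Sigma^{-1}\mathbf F+s^{-2}I)^{-1}\mathbf F^\top .$$
As $s\to\infty$, this tends to a matrix that dominates $\sigma P_{\mathbf F}$, where $P_{\mathbf F}$ projects onto the range of $\mathbf F$. Choose $s$ so large that the covariance dominates $(\sigma/2)P_{\mathbf F}$ with probability at least $0.99$.

The space $N=\operatorname{range}(\mathbf F)\cap\check S^\perp$ is determined by the conditioning variables. Its dimension $k$ is at least $rT/8$, and $\operatorname{dist}(w_1,\check S)\ge\|P_Nw_1\|$.

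Anderson's (1955) inequality says that translating a centered Gaussian vector cannot increase its probability of lying in a centered ball. So on the event above, $\|P_Nw_1\|^2$ conditionally dominates $(\sigma/2)\chi_k^2$ in distribution. The median of $\chi_k^2$ exceeds $k/3$. Hence
$$\mathbb P\big(\operatorname{dist}(w_1,\check S)^2\ge\sigma rT/48\big)\ge0.495 .$$

By Markov's inequality, $\|w_1\|^2\le4nT$ with probability at least $3/4$. Also $\operatorname{dist}(w_1,\check S)\le\|w_1\|\sin\Theta(\check S,S)$. Therefore $\sin^2\Theta(\check S,S)\ge\sigma r/(192n)$ with probability greater than $1/5$. Since this holds on average over $u$, it holds for some fixed $u$. ∎

### G. Proofs of Corollaries 1 and 2

Let $V$ and $V'$ be the kernels of the two Laplacians. Their intersection consists of the signals constant on the components of $G\cup G'$. Hence $\dim(V+V')=k+a$.

By symmetry, assume $\ell\le T/2$. For a proper divisor $p$ of $T$, exactly $\min(\ell,p)$ residue classes contain periods of both graphs. Each such class contributes $aT/p$ to $\Delta_p$. Thus
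$$\phi(p)=\frac Tp\big(r-a\min(\ell,p)\big)\qquad(p<T).$$
If $a\ge r$, all these values are at most $0<\phi(T)$. If $a<r$, their unique maximum is $\phi(1)=T(r-a)$. Comparing it with $\phi(T)=r$ proves Corollary 1.

For Corollary 2, copying the current neighbor is an interpolation rule, and it suffices when $p_O^*=T$. When $p_O^*=1$, Theorem 2 requires one linear functional that equals $v\mapsto v_{i_0}$ on $V$ and $v\mapsto v_{i_1}$ on $V'$. Such a functional exists exactly when $v_{i_0}=v_{i_1}$ on $V\cap V'$. This holds exactly when $i_0$ and $i_1$ are connected in $G\cup G'$. ∎

## References

Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Guan Y, Dong S, Gao B, Absil PA, Glineur F (2020) Alternating minimization algorithms for graph regularized tensor completion. arXiv:2008.12876.

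Haagerup U, Pisier G (1993) Bounded linear operators between C\*-algebras. *Duke Math. J.* 71.

Kalofolias V, Bresson X, Bronstein M, Vandergheynst P (2014) Matrix completion on graphs. arXiv:1408.1717.

Kech M, Krahmer F (2016) Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems. arXiv:1603.07316.

Kilmer ME, Martin CD (2011) Factorization strategies for third-order tensors. *Linear Algebra Appl.* 435.

Kneser M (1953) Abschätzung der asymptotischen Dichte von Summenmengen. *Math. Z.* 58.

Li J, Ng MK (2026) Tensor completion using subspace information. arXiv:2609.24501.

Li Y, Lee K, Bresler Y (2015a) A unified framework for identifiability analysis in bilinear inverse problems with applications to subspace and sparsity models. arXiv:1501.06120.

Li Y, Lee K, Bresler Y (2015b) Optimal sample complexity for blind gain and phase calibration. arXiv:1512.07293.

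Ling S, Strohmer T (2018) Self-calibration and bilinear inverse problems via linear least squares. *SIAM J. Imaging Sci.* 11.

Lovász L (1977) Flats in matroids and geometric graphs. *Combinatorial Surveys* (Academic Press).

Parra L, Spence C (2000) Convolutive blind separation of non-stationary sources. *IEEE Trans. Speech Audio Process.* 8.

Rao N, Yu HF, Ravikumar P, Dhillon IS (2015) Collaborative filtering with graph information: Consistency and scalable methods. *Adv. Neural Inform. Processing Systems* 28.

Raz OE, Wigderson A (2019) Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423.

Tropp JA (2015) An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Wang K, Yi Q, Wang Y, Liao X, Tang S, Yang C (2023) Tensor completion leveraging graph information: A dynamic regularization approach with statistical guarantees. arXiv:2310.02543.

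Wedin PÅ (1972) Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Yang Y, Ma C (2026) Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

Zhang Z, Aeron S (2017) Exact tensor completion using t-SVD. *IEEE Trans. Signal Process.* 65.
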